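\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Var}{\mathrm{Var}}

\title{Kernel Goodness-of-Fit Testing against Rough Alternatives:\\ The Full Range of Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a kernel with eigenvalues of order $k^{-2s}$ and uniformly bounded eigenfunctions, the moderated MMD test detects alternatives from the interpolation class of order $\theta$ at $\chi^2$ divergence $n^{-4s/(4s+\theta+1)}$. This rate is known to be optimal for $\theta\le 4s-1$. We treat all remaining $\theta$. The rate stays optimal for H\"older kernels on bounded Euclidean sets, and we find the exact range of $\theta$ in which it is optimal under a polynomial entropy condition. In general it is not optimal. For every $\theta>4s-1$, the optimal rate lies between $\sqrt{\log n/n}$ and $n^{-4s/(4s+\theta+1)}$, and every regular sequence in this range occurs, for kernels that share the same eigenvalues. The faster rates are attained by adding a thresholding step to the moderated test, and they carry no cost of adaptation.
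\end{abstract}

\section{Introduction}

Kernel embeddings make it possible to test $H_0:P=P_0$ from independent observations $X_1,\dots,X_n\sim P$ on an arbitrary domain $\Xcal$. The usual statistic is the maximum mean discrepancy (MMD) of \citet{G12}. Its minimax analysis was begun by \citet{BLY}, hereafter BLY, who showed that the plain MMD test is suboptimal and proposed a moderated version.

Their alternatives are defined through the reproducing kernel Hilbert space $(\Hcal(K),\|\cdot\|_K)$ of a kernel $K$. Write $\|\cdot\|$ for the norm of $L_2(P_0)$. For $\theta>0$, let $\Fcal(\theta;M)$ consist of those $u$ for which, given any $R>0$, some $f\in\Hcal(K)$ satisfies
$$\|f\|_K\le R\qquad\text{and}\qquad\|u-f\|\le MR^{-1/\theta}.$$
Let $\Fcal(0;M)$ be the ball of radius $M$ in $\Hcal(K)$. Larger values of $\theta$ allow rougher functions. The alternative hypothesis is that $P$ belongs to
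$$\Pcal(\Delta,\theta)=\{P:\ u=dP/dP_0-1\in\Fcal(\theta;M),\ \ \chi^2(P,P_0)=\|u\|^2\ge\Delta\}.$$
When $K$ has eigenvalues of order $k^{-2s}$ and uniformly bounded eigenfunctions, the moderated test is consistent as soon as $\Delta$ is of larger order than
$$r_n=r_n(\theta)=n^{-\frac{4s}{4s+\theta+1}}.$$
The introduction of BLY announces that $r_n$ is optimal for every $\theta\ge0$, and their Theorem 4 proves this for $\theta<2s-1$. \citet[Theorem 2]{HSL}, working with the closely related range spaces of the integral operator, extended the lower bound to $\theta\le4s-1$ in the present notation. To our knowledge, this is the widest range obtained so far for a general fixed kernel and null.

Several neighbouring problems are better understood. For classical smoothness classes on Euclidean domains, lower bounds can be built from localized perturbations \citep{IS03}, and \citet{HS26} show that regularized kernel tests attain the Sobolev rate. \citet{LY26} give a lower bound for every $\theta$ in the two-sample problem. There neither density is fixed and only their difference must lie in $\Fcal(\theta;M)$, so the bound does not apply to a given $P_0$.

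We show that the case $\theta>4s-1$ is of a different nature. The constraint $u\ge-1$ can become active, and its strength depends on the eigenfunctions. Under the assumptions of BLY we prove the following.
\begin{enumerate}
\item For every kernel and every $\theta$, no test improves on the order $\min\{r_n,\sqrt{\log n/n}\}$.
\item For $\theta>4s-1$, every regular sequence between $\sqrt{\log n/n}$ and $r_n$ is the optimal rate for some universal kernel with eigenvalues $k^{-2s}$. The statement announced by BLY therefore holds for all their kernels if and only if $\theta\le4s-1$. Beyond this point the moderated test can lose a power of $n$ against a simple modification of it.
\item The rate $r_n$ is optimal for all kernels under which $\Xcal$ has metric entropy $O(\varepsilon^{-p})$, $0<p<2$, if and only if
$$\theta+1\le\frac{4s}{\min\{1,\,p(2s-1)\}}.$$
For H\"older kernels on bounded Euclidean sets it is optimal for every $\theta$.
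\end{enumerate}
All three statements follow from one lower bound, expressed through the growth of random eigenfunction sums, and from a construction that attains this bound for every order of growth. We do not claim a formula for the rate of each individual kernel.

Section \ref{sec:lower} gives the lower bound. Section \ref{sec:test} introduces the modified test and shows that the bound is sharp. Adaptation is studied in Section \ref{sec:adapt}, and two examples are worked out in Section \ref{sec:ex}. Section \ref{sec:proof} contains the proofs, apart from three lemmas that are proved in the appendix.

\section{Limits of detection}\label{sec:lower}

\subsection{Background and notation}
Fix $s>1/2$. We call $K$ \emph{admissible} for $P_0$ if
$$K(x,x')=\sum_{k\ge1}\lambda_k\varphi_k(x)\varphi_k(x'),\qquad \lambda_k\asymp k^{-2s},\qquad B:=\sup_{k,x}|\varphi_k(x)|<\infty,$$
where $\lambda_1\ge\lambda_2\ge\cdots>0$ and the $\varphi_k$ are centered and orthonormal in $L_2(P_0)$. It is \emph{universal} if the $\varphi_k$ and the constant function form a basis. BLY assume universality. Our general results do not need it, and the kernels that prove sharpness have it.

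We write $a_k=\langle u,\varphi_k\rangle=\EE_P\varphi_k(X)$ and
$$\sigma=\frac{s}{\theta+1},\qquad\text{so that}\qquad r_n=n^{-4\sigma/(4\sigma+1)}.$$
The radius $M>0$ is arbitrary and fixed. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on the kernel and on fixed parameters such as $\theta$ and $M$. They never depend on $n$, $d$ or $P$. For a test $T$ put
$$\beta(T;\Delta,\theta)=\sup_{P\in\Pcal(\Delta,\theta)}\EE_P(1-T),\qquad R_n(\Delta,\theta)=\inf_T\{\EE_{P_0}T+\beta(T;\Delta,\theta)\}.$$
A sequence $\rho_n$ is the \emph{optimal rate} if $R_n(\Delta_n,\theta)\to1$ whenever $\Delta_n/\rho_n\to0$, and $R_n(\Delta_n,\theta)\to0$ whenever $\Delta_n/\rho_n\to\infty$.

\subsection{A lower bound for every $\theta$}
A \emph{gauge} is a nondecreasing function $L:\NN\to[1,\infty)$ with $L(d)\gtrsim\log d$. We say that $K$ \emph{has gauge $L$} if, for independent random signs $\xi_k$,
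\begin{equation}\label{gauge}
\EE\Big\|\sum_{k\le d}\xi_k\varphi_k\Big\|_\infty\lesssim\sqrt{dL(d)},\qquad d\ge1.
\end{equation}
Every admissible kernel has gauge $L(d)=d$, so this is not an extra assumption. The trigonometric system in its usual order has gauge $\log(ed)$ \citep{SZ}. Define
$$d_n=\min\{d:\sqrt d\,L(d)\ge n\},\qquad\ell_n=\frac{\sqrt{d_n}}n,\qquad\psi_n=\max\Big\{\ell_n,\sqrt{\frac{\log n}n}\Big\}.$$
Then $d_n\to\infty$, and for large $n$
\begin{equation}\label{dn}
1/L(d_n)\le\ell_n\le\sqrt2/L(d_n-1).
\end{equation}
If $L(d)=d^\tau$, then $\ell_n\asymp n^{-2\tau/(2\tau+1)}$. In particular, $L(d)=d$ gives $\psi_n\asymp\sqrt{\log n/n}$.

\begin{theorem}\label{th:lower}
Let $K$ be admissible with gauge $L$, and let $\theta\ge0$.
\begin{enumerate}
\item[(i)] If $\Delta_n=o(\min\{r_n,\psi_n\})$, then $R_n(\Delta_n,\theta)\to1$.
\item[(ii)] If $r_n=o(\psi_n)$, then $\liminf_nR_n(cr_n,\theta)>0$ for every $c>0$.
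\end{enumerate}
\end{theorem}

Part (ii) has the same conclusion as Theorem 4 of BLY. Its hypothesis holds automatically when $\theta\le4s-1$, and it holds for all $\theta$ when $L(d)=d^{o(1)}$. We show next that the term $\psi_n$ cannot be improved.

\section{Optimal tests based on moderation and thresholding}\label{sec:test}

\subsection{The test statistic}
The moderated statistic of BLY, with moderation parameter $\varrho^2=\lambda_d$ and the diagonal removed, is
$$U_d=\frac1{n(n-1)}\sum_{i\ne j}\sum_{k\ge1}\frac{\lambda_k}{\lambda_k+\lambda_d}\varphi_k(X_i)\varphi_k(X_j).$$
Put $\hat a_k=n^{-1}\sum_i\varphi_k(X_i)$ and $t_{n,k}=2B\sqrt{\log(n+k)/n}$. The test $T_{d,z}$ rejects $H_0$ if
$$U_d>z\sqrt{\Var_{P_0}U_d}\qquad\text{or}\qquad|\hat a_k|>t_{n,k}\ \text{ for some }k.$$
Combining a quadratic statistic with thresholding is a familiar device for sparse Gaussian signals \citep{Sp96,IS03}. The class $\Fcal(\theta;M)$ imposes no sparsity. Here sparsity arises from the nonnegativity of the density.

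\subsection{Operating characteristics}
Call $K$ \emph{$L$-rigid} if for every $\theta\ge0$ and $M>0$ there is a $C$ such that
\begin{equation}\label{rigid}
\sum_{k>2d}a_k^2\le C\Big(\sup_k|a_k|+\frac1{L(d)}\Big)
\end{equation}
for all $d\ge1$ and all $u\in\Fcal(\theta;M)$ with $u\ge-1$. For such a kernel, a density with much energy at high frequencies must have a large coefficient.

\begin{theorem}\label{th:upper}
Let $K$ be admissible, $\theta\ge0$ and $z_n\ge1$. The type I error of $T_{d,z_n}$ is at most $z_n^{-2}+2/n$. Moreover, $\beta(T_{d,z_n};\Delta_n,\theta)\to0$ in each of the following cases:
\begin{enumerate}
\item[(i)] $d=\lceil n^{2/(4\sigma+1)}\rceil$ and $\Delta_n/(z_nr_n)\to\infty$;
\item[(ii)] $K$ is $L$-rigid, $d=2d_n$ and $\Delta_n/(z_n\psi_n)\to\infty$.
\end{enumerate}
\end{theorem}

Part (i) is the upper bound of BLY and is included for completeness. Part (ii) is new. The next result shows that no choice of moderation, spectral filter or other deterministic kernel can replace the thresholding step.

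\begin{theorem}\label{th:mmd}
Let $K$ be admissible, $\theta\ge0$ and $z>0$. Let $G_n$ be nonzero symmetric kernels in $L_2(P_0\otimes P_0)$ with $\EE_{P_0}G_n(X,\cdot)=0$. Suppose that $T_n$ rejects only when the U-statistic with kernel $G_n$ exceeds $z$ times its null standard deviation. Then $\liminf_n\beta(T_n;cr_n,\theta)>0$ for some $c>0$.
\end{theorem}

\subsection{Minimax optimality}
Letting $z_n\to\infty$ slowly, we see from Theorems \ref{th:lower} and \ref{th:upper} that an $L$-rigid kernel with gauge $L$ has optimal rate $\min\{r_n,\psi_n\}$. Our main construction shows that such a kernel exists for every $L$.

\begin{theorem}\label{th:sharp}
Let $P_0$ be uniform on $\{\pm1\}^{\NN}$. For every $s>1/2$ and every gauge $L$ there is a continuous, universal, admissible kernel $K_L$ with $\lambda_k=k^{-2s}$ and $B=1$ that has gauge $L$ and is $L$-rigid. For all $\theta\ge0$ and $M>0$, its optimal rate is
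$$\min\Big\{n^{-\frac{4s}{4s+\theta+1}},\ \max\Big(\ell_n,\sqrt{\frac{\log n}n}\Big)\Big\}.$$
\end{theorem}

For $\theta>4s-1$, the optimal rate of an admissible kernel must lie between $\sqrt{\log n/n}$ and $r_n$. This whole range is filled.

\begin{corollary}\label{cor:all}
Let $\theta>4s-1$. Let $\rho_n>0$ be nonincreasing, with $n\rho_n$ nondecreasing and $\sqrt{\log n/n}\lesssim\rho_n\lesssim r_n$. Then $\rho_n$ is the optimal rate for one of the kernels $K_L$.
\end{corollary}

We can also decide the optimality of $r_n$ by a condition on the kernel itself. Let $\Ncal(\varepsilon)$ be the covering number of $\Xcal$ in the pseudometric $d_K(x,x')=\|K(x,\cdot)-K(x',\cdot)\|_K$.

\begin{corollary}\label{cor:ent}
(i) Let $0<p<2$. The rate $r_n(\theta)$ is optimal for every admissible pair $(K,P_0)$ with $\log\Ncal(\varepsilon)\lesssim\varepsilon^{-p}$ if and only if $\theta+1\le4s/\min\{1,p(2s-1)\}$.

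(ii) If $\Xcal$ is a bounded subset of a Euclidean space and $K$ is admissible and H\"older continuous, then $r_n(\theta)$ is optimal for every $\theta\ge0$. This remains true if the assumption $B<\infty$ is weakened to $\sup_x\sum_{k\le d}\varphi_k^2(x)\lesssim d$.
\end{corollary}

The weaker assumption in (ii) is a form of the degrees of freedom condition of \citet{LY26}. The proofs of Theorems \ref{th:lower}--\ref{th:sharp} use the class $\Fcal(\theta;M)$ only through Lemma \ref{lem:class} below. They therefore apply equally to the balls $\sum_k\lambda_k^{-1/(\theta+1)}a_k^2\le M^2$ in the range spaces of \citet{HSL}.

\section{Adaptation}\label{sec:adapt}
When $\theta$ is unknown, Theorem 5 of BLY attains a constant multiple of
$$\tilde r_n(\theta)=\big(n^{-1}\sqrt{\log\log n}\big)^{\frac{4s}{4s+\theta+1}}.$$
Their Theorem 6 shows that the iterated logarithm is necessary on intervals of $\theta$ below $2s-1$. It is in fact necessary wherever Theorem \ref{th:lower} certifies the rate $r_n$. For rigid kernels it disappears beyond that range.

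\begin{theorem}\label{th:adapt}
Let $K$ be admissible with gauge $L$, and let $0<\theta_1<\theta_2$.
\begin{enumerate}
\item[(i)] If $r_n(\theta_2)\lesssim\psi_n$, then for some $c>0$,
$$\inf_T\Big\{\EE_{P_0}T+\sup_{\theta\in[\theta_1,\theta_2]}\beta(T;c\tilde r_n(\theta),\theta)\Big\}\to1.$$
\item[(ii)] If $K$ is $L$-rigid and $\psi_n\lesssim r_n(\theta_1)$, then $\psi_n$ is the optimal rate for each $\theta\in[\theta_1,\theta_2]$. Whenever $z_n\ge1$ and $\Delta_n/(z_n\psi_n)\to\infty$,
$$\sup_{\theta\in[\theta_1,\theta_2]}\beta(T_{2d_n,z_n};\Delta_n,\theta)\to0.$$
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:ex}
Faster rates also occur for kernels of familiar form. Let $\TT=\mathbb R/\mathbb Z$, and let $P_0$ be uniform. The first kernel below has the eigenvalues and eigenfunctions of the periodic Sobolev kernel, paired differently. The second is an additive Sobolev kernel with decaying weights.

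\begin{theorem}\label{th:ex}
Let $\theta>4s-1$.
\begin{enumerate}
\item[(i)] Let $\nu$ be a permutation of $\NN$ with $\nu(l)=3^l$ for $l\notin\{1,2,4,8,\dots\}$. The universal kernel $K(x,x')=2\sum_ll^{-2s}\cos(2\pi\nu(l)(x-x'))$ on $\TT$ has optimal rate $\sqrt{\log n/n}$.
\item[(ii)] Let $s'>s$, and on $\TT^{\NN}$ let
$$K(x,x')=2\sum_{j,l\ge1}j^{-2s}l^{-2s'}\cos(2\pi l(x_j-x_j')),\qquad\epsilon_n=n^{-\frac{2(s+s')}{4s'+\theta+1}}.$$
Then $K$ is admissible with exponent $s$. We have $R_n(\Delta_n,\theta)\to1$ if $\Delta_n/\epsilon_n\to0$, and $R_n(\Delta_n,\theta)\to0$ if $\Delta_n/(\epsilon_n\sqrt{\log n})\to\infty$.
\end{enumerate}
\end{theorem}

With the identity permutation in (i), the optimal rate would be $r_n$. The two bounds in (ii) differ by a factor $\sqrt{\log n}$. Their common exponent lies strictly between $4s/(4s+\theta+1)$ and $1/2$.

\section{Proofs}\label{sec:proof}

We use the following description of the classes throughout.

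\begin{lemma}\label{lem:class}
There are constants $C_0,c_0>0$, with $c_0$ independent of $\theta$, such that for all $d\ge1$:
\begin{enumerate}
\item[(a)] every $u\in\Fcal(\theta;M)$ satisfies $u=\sum_ka_k\varphi_k$, $\|u\|^2\le C_0$ and $\sum_{k>d}a_k^2\le C_0d^{-2\sigma}$;
\item[(b)] every $u\in\mathrm{span}(\varphi_1,\dots,\varphi_d)$ with $\|u\|^2\le c_0d^{-2\sigma}$ belongs to $\Fcal(\theta;M)$.
\end{enumerate}
\end{lemma}

Put $D(\Delta)=\lfloor\frac12(c_0/\Delta)^{1/(2\sigma)}\rfloor$. By (b), a function with $\|u\|^2=\Delta$ in the span of the first $2D(\Delta)$ eigenfunctions belongs to $\Fcal(\theta;M)$. Since $r_n^{2+1/(2\sigma)}=n^{-2}$, we have for small $\Delta$
\begin{equation}\label{D}
n^2\Delta^2/D(\Delta)\asymp(\Delta/r_n)^{2+1/(2\sigma)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Given a prior on the alternatives, let $Z=\EE_u\prod_i(1+u(X_i))$ be the mixture likelihood ratio. For independent draws $u,u'$ from the prior,
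\begin{equation}\label{second}
\EE_{P_0}Z^2=\EE(1+\langle u,u'\rangle)^n\le\EE e^{n\langle u,u'\rangle}.
\end{equation}
The two errors of any test sum to at least $\EE_{P_0}\min(1,Z)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{lecam}
\EE_{P_0}\min(1,Z)\ge\max\Big\{1-\tfrac12\sqrt{\EE_{P_0}Z^2-1},\ \frac1{2\EE_{P_0}Z^2}\Big\}.
\end{equation}
We use random signs when the gauge permits, and a sparse prior otherwise. Both kinds of prior are classical \citep{B02,IS03}, and a sparse prior also underlies the bound of \citet{HSL}.

\begin{lemma}\label{lem:prior}
There is a $c_1>0$ with the following property. Let $d\ge1$ and $0<\Delta\le B^{-2}$. Put $\kappa=0$ if $\Delta L(2d)\le c_1$, and $\kappa=2B^2n\Delta^2$ otherwise. Then there is a prior on functions $u\in\mathrm{span}\{\varphi_k:d<k\le2d\}$ with $\|u\|^2=\Delta$ and $\|u\|_\infty\le1$, such that
$$\log\EE_{P_0}Z^2\le2e^{\kappa}n^2\Delta^2/d.$$
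\end{lemma}

For $d\le D(\Delta)$ this prior is supported on $\Pcal(\Delta,\theta)$. In part (ii) set $\Delta_n=cr_n$. In both parts we then have $\Delta_n=O(r_n)$ and $\Delta_n=o(\psi_n)$. By \eqref{lecam}, it is enough to choose $d\le D(\Delta_n)$ so that
\begin{equation}\label{goal}
\log\EE_{P_0}Z^2\lesssim(\Delta_n/r_n)^{2+1/(2\sigma)}+o(1).
\end{equation}

For those $n$ with $\psi_n=\ell_n$, take $d=\min\{D(\Delta_n),\lfloor(d_n-1)/2\rfloor\}$. By \eqref{dn}, $\Delta_nL(2d)\le\sqrt2\Delta_n/\ell_n\to0$, so eventually $\kappa=0$. Now \eqref{goal} follows from \eqref{D} and from $n^2\Delta_n^2/d_n=(\Delta_n/\ell_n)^2\to0$.

For the other $n$ we have $\psi_n=\sqrt{\log n/n}$, and we take $d=D(\Delta_n)$. If $\theta\le4s-1$, then $r_n\le n^{-1/2}$, so $\kappa=O(1)$ and \eqref{D} gives \eqref{goal}. If $\theta>4s-1$, then $\Delta_n/r_n$ is bounded by a negative power of $n$, while $e^\kappa=n^{o(1)}$. Hence $\log\EE_{P_0}Z^2\to0$.
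\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Hoeffding's inequality gives, under any $P$,
\begin{equation}\label{hoeff}
P(|\hat a_k-a_k|>t_{n,k})\le2(n+k)^{-2}.
\end{equation}
Summing over $k$ and applying Chebyshev's inequality to $U_d$ bounds the type I error. For the type II error we use a variance calculation like that in the proof of Theorem 3 of BLY.

\begin{lemma}\label{lem:var}
Let $w_k\in[0,1]$ and $D\ge1$ satisfy $\sup_x\sum_kw_k\varphi_k^2(x)\le D$, and put $\delta=\sqrt D/n$. Let $U$ be the U-statistic with kernel $\sum_kw_k\varphi_k(x)\varphi_k(x')$, and let $z\ge1$. If $u=dP/dP_0-1$ satisfies $16z\delta\le\|u\|^2\le C_0$ and $\sum_kw_ka_k^2\ge\|u\|^2/4$, then
$$P\big(U\le z\sqrt{\Var_{P_0}U}\big)\lesssim\delta/\|u\|^2.$$
\end{lemma}

The weights $w_k=\lambda_k/(\lambda_k+\lambda_d)$ are at least $1/2$ for $k\le d$, and $\sum_kw_k\lesssim d$. So the lemma applies with $\delta\asymp\sqrt d/n$, provided that
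\begin{equation}\label{suff}
\sum_{k>d}a_k^2=o(\|u\|^2)\qquad\text{and}\qquad z_n\sqrt d/n=o(\|u\|^2).
\end{equation}
In case (i), $d^{-2\sigma}\asymp\sqrt d/n\asymp r_n$. By Lemma \ref{lem:class}(a), \eqref{suff} holds uniformly over $\Pcal(\Delta_n,\theta)$.

In case (ii), suppose first that $|a_k|>2t_{n,k}$ for some $k$. Then the test rejects with probability at least $1-2n^{-2}$, by \eqref{hoeff}. Otherwise $|a_k|\lesssim\sqrt{\log n/n}$ for $k\le n^{1/(2\sigma)}$, and Lemma \ref{lem:class}(a) gives $|a_k|\lesssim n^{-1/2}$ for all larger $k$. By \eqref{rigid} and \eqref{dn},
$$\sum_{k>2d_n}a_k^2\lesssim\sqrt{\log n/n}+\ell_n\le2\psi_n.$$
Also $\sqrt{2d_n}/n\le\sqrt2\psi_n$. Thus \eqref{suff} holds uniformly over these remaining alternatives.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mmd}]
For a U-statistic $U$ with kernel $G$, and $g(x)=\EE_PG(x,X)$, Hoeffding's variance formula gives
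\begin{equation}\label{varU}
\Var_PU\le\frac4n\EE_Pg^2+\frac2{n(n-1)}\EE_{P\otimes P}G^2.
\end{equation}
Normalize $G_n$ to have norm one in $L_2(P_0\otimes P_0)$, and use the same symbol for its integral operator. The null variance is $v^2=2/(n(n-1))$. Let $\Delta=cr_n$ and $D=D(\Delta)$. By \eqref{D}, we can fix $c$ so small that $\Delta/\sqrt D\le z/(2n)$ for large $n$.

Since $\sum_k\|G_n\varphi_k\|^2\le1$, some $k\le D$ has $\|G_n\varphi_k\|^2\le1/D$. For large $n$, the function $u=\sqrt\Delta\varphi_k$ defines a $P\in\Pcal(\Delta,\theta)$ with $dP/dP_0\le2$. Here $g=G_nu$, so
$$|\EE_PU|\le\frac\Delta{\sqrt D}\le\frac{zv}2,\qquad\Var_PU\le\frac{8\Delta}{nD}+4v^2\le(2z+4)v^2.$$
Cantelli's inequality yields $P(U\le zv)\ge z^2/(z^2+8z+16)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
We place each dyadic block of eigenfunctions on its own finite probability space. The space must be small enough for \eqref{gauge} and rich enough for \eqref{rigid}. To achieve both, we borrow the signed hashing scheme of the count sketch \citep{CCF}.

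\paragraph{Construction.}
For $j\ge1$ let $I_j=\{k:2^j<k<2^{j+1}\}$, and let $m_j$ be the power of two with $L(2^j)\le m_j<2L(2^j)$. Let $\mathbb F_j$ be the field with $2^jm_j$ elements. Fix distinct $e_k\in\mathbb F_j$ for $k\in I_j$, and fix a map from $\mathbb F_j$ onto $\{\pm1\}\times\{1,\dots,m_j\}$ whose fibres have equal size. For $y\in\mathbb F_j^4$, let $(\eta_k(y),h_k(y))$ be the image of $y_0+y_1e_k+y_2e_k^2+y_3e_k^3$ under this map. When $y$ is uniform, polynomial interpolation shows that these pairs are uniform and four-wise independent.

Give $\Omega_j=\{\pm1\}^j\times\mathbb F_j^4\times\{\pm1\}^{m_j}$ the uniform distribution. Since $L(2^j)\gtrsim j$,
\begin{equation}\label{size}
\log|\Omega_j|\lesssim L(2^j).
\end{equation}
Label the $2^j-1$ nonconstant Walsh functions on $\{\pm1\}^j$ as $\omega_k$, $k\in I_j$, and define
$$\varphi_k(t,y,\zeta)=\omega_k(t)\,\eta_k(y)\,\zeta_{h_k(y)},\qquad(t,y,\zeta)\in\Omega_j,\quad k\in I_j.$$
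The number of pairs $(y,\zeta)$ is a power of two, so the functions of $(y,\zeta)$ have a Walsh basis $\mathcal W_j$ that contains $1$. Consider the products $W\phi$ with $W\in\mathcal W_j$ and $\phi\in\{1\}\cup\{\varphi_k:k\in I_j\}$. Two products with different $\phi$ are orthogonal, by integration over $t$. Two distinct products with the same $\phi$ are orthogonal because $\phi^2=1$. There are $|\Omega_j|$ of them, so they form a $\pm1$-valued orthonormal basis of $L_2(\Omega_j)$.

Identify $\prod_j\Omega_j$ with $\{\pm1\}^{\NN}$. Finite products of basis functions from different factors form an orthonormal basis of $L_2(P_0)$, made of continuous $\pm1$-valued functions. Remove from it the constant and the $\varphi_k$ already defined. List the remaining functions in order of the last factor on which they depend, and call them $\varphi_1,\varphi_2,\varphi_4,\varphi_8,\dots$. Each factor contributes at least one such function, so $\varphi_{2^i}$ depends only on the first $i+1$ factors. The kernel
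$$K_L(x,x')=\sum_kk^{-2s}\varphi_k(x)\varphi_k(x')$$
is continuous, admissible and universal, with $B=1$.

\paragraph{Verifying \eqref{gauge}.}
Apply the sub-Gaussian maximal inequality on each $\Omega_j$ and use \eqref{size}:
$$\EE\Big\|\sum_{k\le d}\xi_k\varphi_k\Big\|_\infty\le1+\log_2d+\sum_{j:\,2^j<d}\sqrt{2^{j+1}\log(2|\Omega_j|)}\lesssim\sqrt{dL(d)}.$$

\paragraph{Verifying \eqref{rigid}.}
Let $u\in\Fcal(\theta;M)$ with $u\ge-1$. Put
$$a_*=\sup_k|a_k|,\qquad u_j=\sum_{k\in I_j}a_k\varphi_k,\qquad A_j=\sum_{k\in I_j}a_k^2,\qquad b_j=-\min_{\Omega_j}u_j\ge0.$$
Lemma \ref{lem:class}(a) gives $|a_{2^i}|\lesssim2^{-i\sigma}$, so $\sum_i|a_{2^i}|\le C_1$ for a constant $C_1$. Hence $\sum_ju_j\ge-1-C_1$ almost surely. Conditioning on the first $J$ factors shows that $\sum_{j\le J}u_j\ge-1-C_1$ at every point of $\Omega_1\times\dots\times\Omega_J$. The summands can be minimized separately, so
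\begin{equation}\label{budget}
\sum_jb_j\le1+C_1.
\end{equation}

We claim that
\begin{equation}\label{block}
A_j\le a_*b_j+3b_j^2/m_j.
\end{equation}
We may assume $A_j>0$. For $1\le l\le m_j$ let $S_l(y)=\sum_{k\in I_j}a_k\eta_k(y)\mathbf 1\{h_k(y)=l\}$. At $t=(1,\dots,1)$ we have $u_j=\sum_l\zeta_lS_l(y)$. Minimizing over $\zeta$ and averaging over $y$ gives $b_j\ge\sum_l\EE|S_l|$. Choose $l$ with $\EE|S_l|\le b_j/m_j$. By four-wise independence,
$$\EE S_l^2=\frac{A_j}{m_j},\qquad\EE S_l^4\le\frac{a_*^2A_j}{m_j}+\frac{3A_j^2}{m_j^2}.$$
H\"older's inequality $(\EE S_l^2)^3\le(\EE|S_l|)^2\,\EE S_l^4$ now gives
$$A_j^2\le a_*^2b_j^2+3b_j^2A_j/m_j.$$
Solving this quadratic inequality proves \eqref{block}.

If $k\in I_j$ and $k>2d$, then $2^j>d$, so $m_j\ge L(d)$. By \eqref{budget} and \eqref{block},
$$\sum_{k>2d}a_k^2\le C_1a_*+\sum_{j:\,2^j>d}A_j\le(1+2C_1)a_*+\frac{3(1+C_1)^2}{L(d)}.$$
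This is \eqref{rigid}. The optimal rate follows from Theorems \ref{th:lower} and \ref{th:upper}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:all}]
Rescale so that $\rho_1=1$. Since $n\rho_n\to\infty$, we may define
$$m(d)=\max\{m:m\rho_m\le\sqrt d\},\qquad L(d)=1/\rho_{m(d)}.$$
The function $L$ is nondecreasing. It grows at least like a power of $d$, because $m(d)\ge\lfloor\sqrt d\rfloor$ and $\rho_m\lesssim r_m$. So $L$ is a gauge.

If $\sqrt d\ge n\rho_n$, then $m(d)\ge n$ and $\sqrt dL(d)\ge n$. If $\sqrt d<n\rho_n$, then $m=m(d)<n$ and $\sqrt d<(m+1)\rho_{m+1}\le n\rho_m$, so $\sqrt dL(d)<n$. Thus $d_n=\lceil n^2\rho_n^2\rceil$, and $\min\{r_n,\psi_n\}\asymp\rho_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ent}]
\textbf{Part (i).} Put $\tau=p(s-1/2)$. The process $\sum_{k\le d}\xi_k\varphi_k(x)$ is sub-Gaussian for the pseudometric $\{\sum_{k\le d}(\varphi_k(x)-\varphi_k(x'))^2\}^{1/2}$. This pseudometric is at most $\lambda_d^{-1/2}d_K$ and has diameter at most $C\sqrt d$. Dudley's entropy bound gives
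$$\EE\Big\|\sum_{k\le d}\xi_k\varphi_k\Big\|_\infty\lesssim\sqrt d+\int_0^{C\sqrt d}(\varepsilon d^{-s})^{-p/2}\,d\varepsilon\lesssim d^{(1+\tau)/2}.$$
So $K$ has gauge $L(d)=d^\tau$. For this gauge, $r_n\lesssim\psi_n$ if and only if $4\sigma\ge\min\{1,2\tau\}$, which is the stated condition. Sufficiency follows from Theorems \ref{th:lower}(i) and \ref{th:upper}(i).

If the condition fails, $K_L$ has optimal rate $\psi_n=o(r_n)$. It remains to bound its entropy. Two points that agree in the first $J+1$ factors give the same value to every $\varphi_k$ with $k<2^{J+1}$. Their distance is therefore $O(2^{-J(s-1/2)})$. By \eqref{size}, the logarithm of the number of such classes of points is $O(2^{J\tau})$. Hence $\log\Ncal(\varepsilon)\lesssim\varepsilon^{-p}$.

\textbf{Part (ii).} Here $d_K(x,x')\lesssim|x-x'|^\alpha$ for some $\alpha>0$, so the entropy condition holds for every $p>0$. Choose $p<2$ with $\tau<\min\{1/2,2\sigma\}$. Then $r_n=o(\ell_n)$, and $\psi_n=\ell_n$ for large $n$. The lower bound thus needs only the diameter bound above and the case $\kappa=0$ of Lemma \ref{lem:prior}, whose proof does not use $B$. For the upper bound use $U_d$ alone. Summation over dyadic blocks shows that the weaker assumption still gives $\sup_x\sum_kw_k\varphi_k^2(x)\lesssim d$, so Lemma \ref{lem:var} applies as before.
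\end{proof}

\begin{proof}[Proof of Theorem \ref{th:adapt}]
\textbf{Part (i).} As in \citet{Sp96} and BLY, we mix priors over disjoint frequency bands. Fix $\theta'\in(\theta_1,\theta_2)$, and put $h=\sqrt{\log\log n}$ and $c=\min\{4^{-s}c_0,1/2\}$. There are $Q\asymp\log n$ values of $\theta\in[\theta_1,\theta']$ for which $d=(n/h)^{2/(4\sigma+1)}$ is a power of two. For each of them let
$$\Delta=c\tilde r_n(\theta)=cd^{-2\sigma}=ch\sqrt d/n.$$
Since $\Delta\le c_0(2d)^{-2\sigma}$, the prior of Lemma \ref{lem:prior} is supported on $\Pcal(\Delta,\theta)$. Denote its likelihood ratio by $Z_d$.

Because $\theta'<\theta_2$, there is an $\varepsilon>0$ such that $\Delta\le n^{-\varepsilon}\psi_n$ for all these $\theta$ and all large $n$. If $\psi_n=\sqrt{\log n/n}$, then $\kappa=o(1)$. If $\psi_n=\ell_n$, then $d=o(d_n)$, and \eqref{dn} gives $\kappa=0$ for large $n$. In both cases
$$\log\EE_{P_0}Z_d^2\le3c^2h^2\le\tfrac34\log\log n.$$
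Different priors live on orthogonal subspaces, so $\EE_{P_0}Z_dZ_{d'}=1$ for $d\ne d'$. The average $Z$ of the $Z_d$ therefore satisfies $\EE_{P_0}Z^2\le1+(\log n)^{3/4}/Q\to1$. Now apply \eqref{lecam}.

\textbf{Part (ii).} The first assertion follows from Theorems \ref{th:lower} and \ref{th:upper}. For $0<\theta\le\theta_2$ we have $\Fcal(\theta;M)\subset\Fcal(\theta_2;M+\sqrt{\lambda_1})$. To see this, keep the same approximant when $R\ge1$. When $R<1$, take $f=0$ and use $\|u\|\le M+\sqrt{\lambda_1}$. Theorem \ref{th:upper}(ii), applied to this larger class, gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ex}]
\textbf{Part (i).} We use the Riesz product argument behind Sidon's theorem on lacunary series \citep{Z}. Let $u\in\Fcal(\theta;M)$ with $u\ge-1$, and write $u=\sum_lA_l\cos(2\pi\nu(l)x+\alpha_l)$ with $A_l\ge0$. Let $\Lambda=\NN\setminus\{1,2,4,\dots\}$. By Lemma \ref{lem:class}(a), $\sum_{l\notin\Lambda}A_l\le C_1$. So the part of $u$ indexed by $\Lambda$ is at least $-1-C_1$. Integrate this part against
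$$\prod_{l\in\Lambda,\ l\le J}\{1-\cos(2\pi3^lx+\alpha_l)\}\ge0.$$
Since balanced ternary expansions are unique, the product has mean one and the integral equals $-\frac12\sum_{l\in\Lambda,\,l\le J}A_l$. It follows that $\sum_lA_l\le2+3C_1$, and hence $\sum_ka_k^2\lesssim\sup_k|a_k|$. Thus $K$ is $L$-rigid for $L(d)=d$, and Theorems \ref{th:lower} and \ref{th:upper} apply.

\textbf{Part (ii).} Put $\gamma=s'/s>1$. Each pair $(j,l)$ contributes a sine and a cosine with eigenvalue $(jl^\gamma)^{-2s}$. The number of pairs with $jl^\gamma\le D$ is of order $D$, so $K$ is admissible with exponent $s$. Let $m=\lceil n\epsilon_n^2\rceil$ and $D=nm^\gamma$. Then
$$\sqrt{m/n}\asymp D^{-2\sigma}\asymp\epsilon_n,\qquad m\log n=o(n).$$
Let $f(x)=2\sum_{1\le l<2m}(1-\frac l{2m})\cos(2\pi lx)$. Then $1+f$ is a Fej\'er kernel, so $0\le1+f\le2m$. Also $\|f\|^2\asymp m$ and $\|f*f\|^2\le4m$.

\emph{Lower bound.} Fix a large $A$, and let $N=\lceil An\epsilon_n\rceil$. Take $N$ disjoint subsets of $\{1,\dots,n\}$, each of size $q=\lfloor n/N\rfloor$. Draw $j_i$ uniformly from the $i$th subset and $y_i$ uniformly from $\TT$, all independently, and set
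$$u(x)=N^{-1}\sum_{i\le N}f(x_{j_i}-y_i).$$
Then $u\ge-1$ and $\|u\|^2=\|f\|^2/N\asymp\epsilon_n/A$. Since $u$ involves only the first $O(D)$ eigenfunctions, Lemma \ref{lem:class}(b) gives $u\in\Fcal(\theta;M)$ when $A$ is large.

The quantity $n\langle u,u'\rangle$ is the sum of the independent centered variables
$$W_i=nN^{-2}\,\mathbf 1\{j_i=j_i'\}\,(f*f)(y_i-y_i').$$
They satisfy $|W_i|\lesssim nm/N^2\lesssim A^{-2}$ and $\EE W_i^2\le4mn^2/(qN^4)$. Using \eqref{second} and $e^w\le1+w+w^2$ for $|w|\le1$, we get
$$\log\EE_{P_0}Z^2\le\sum_i\EE W_i^2\lesssim nm/N^2\lesssim A^{-2}.$$
If $\Delta_n=o(\epsilon_n)$, then \eqref{lecam} gives $\liminf_nR_n(\Delta_n,\theta)\ge1-O(1/A)$. Let $A\to\infty$.

\emph{Upper bound.} An alternative has the form $u=\sum_ju_j(x_j)$ with centered $u_j$. As for \eqref{budget}, the numbers $b_j=-\operatorname{ess\,inf}u_j\ge0$ satisfy $\sum_jb_j\le1$. The pairs with $jl^\gamma>D$ contribute $O(\epsilon_n)=o(\|u\|^2)$ to $\|u\|^2$. So one of the sets
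$$E_1=\{(j,l):jl^\gamma\le D,\ l>m\},\qquad E_2=\{(j,l):j\le D,\ l\le m\}$$
contributes at least $\|u\|^2/4$. We give a test for each case and reject if either test does.

We have $|E_1|\lesssim Dm^{1-\gamma}=nm$. The first case is handled by Lemma \ref{lem:var} with the indicator of $E_1$ as weights, $\delta\asymp\epsilon_n$ and $z=\sqrt{\log n}$.

In the second case, since $f*u_j$ is centered and $u_j+b_j\ge0$,
$$\frac{\|u\|^2}8\le\sum_{j\le D}\langle u_j,f*u_j\rangle=\sum_{j\le D}\int(u_j+b_j)(f*u_j)\le\max_{j\le D,\ y\in\TT}(f*u_j)(y).$$
Here $(f*u_j)(y)=\EE_Pf(y-X_{1j})$, where $X_{ij}$ is the $j$th coordinate of $X_i$. This function has Lipschitz constant $O(m^2)$. So for some $j\le D$ and some $y$ on the grid of mesh $n^{-3}$, its value $\mu$ is at least $\|u\|^2/10$. The sample mean $n^{-1}\sum_if(y-X_{ij})$ has expectation $\mu$ and variance at most $2m(1+\mu)/n=o(\mu^2)$.

Under $P_0$, Bernstein's inequality shows that all these polynomially many sample means stay below $C\sqrt{m\log n/n}$ with probability tending to one, for a large constant $C$. This threshold is $o(\mu)$. The test that rejects when it is exceeded therefore handles the second case.
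\end{proof}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:class}]
Take $c_0=\min\{1,M^2\}\cdot\min\{1,\inf_kk^{2s}\lambda_k\}$. For $\theta=0$, both parts follow from $\|u\|_K^2=\sum_ka_k^2/\lambda_k$. Let $\theta>0$.

(a) Letting $R\to\infty$ shows that $u$ lies in the closed span of the $\varphi_k$. Taking $R=1$ gives $\|u\|\le M+\sqrt{\lambda_1}$. For every $R$,
$$\Big(\sum_{k>d}a_k^2\Big)^{1/2}\le MR^{-1/\theta}+R\sqrt{\lambda_d}.$$
At $R=\lambda_d^{-\theta/(2\theta+2)}$, the right side equals $(M+1)\lambda_d^{1/(2\theta+2)}\lesssim d^{-\sigma}$.

(b) We have $\|u\|_K\le R_0:=\|u\|/\sqrt{\lambda_d}$. For $R\ge R_0$ take $f=u$. For $R<R_0$ take $f=0$. The latter choice is valid if $\|u\|\le MR_0^{-1/\theta}$, that is, if $\|u\|^{2(\theta+1)}\le M^{2\theta}\lambda_d$. This follows from $\|u\|^{2(\theta+1)}\le c_0^{\theta+1}d^{-2s}$ and the choice of $c_0$.
\end{proof}

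\begin{proof}[Proof of Lemma \ref{lem:prior}]
Suppose first that $\Delta L(2d)\le c_1$. Let $u=\sqrt{\Delta/d}\sum_{d<k\le2d}\xi_k\varphi_k$. By Jensen's inequality and \eqref{gauge}, $\EE\|u\|_\infty\le1/2$ if $c_1$ is small enough. The event $\{\|u\|_\infty\le1\}$ then has probability at least $1/2$, and it is invariant under $u\mapsto-u$. Take as prior the law of $u$ conditioned on this event. By symmetry, the exponential in \eqref{second} can be replaced by a hyperbolic cosine. Since $\cosh-1\ge0$, removing the conditioning gives
$$\EE_{P_0}Z^2\le1+4\{\cosh^d(n\Delta/d)-1\}\le\cosh^{4d}(n\Delta/d)\le\exp(2n^2\Delta^2/d).$$

Otherwise let $N=\min\{d,\lfloor1/(B^2\Delta)\rfloor\}$ and $q=\lfloor d/N\rfloor\ge d/(2N)$. Take $N$ disjoint subsets of $\{d+1,\dots,2d\}$, each of size $q$. Draw $k_i$ uniformly from the $i$th subset, independently of each other and of the signs, and set $u=\sqrt{\Delta/N}\sum_{i\le N}\xi_i\varphi_{k_i}$. Then $\|u\|^2=\Delta$ and $\|u\|_\infty\le B\sqrt{N\Delta}\le1$. With $x=n\Delta/N$, \eqref{second} gives
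$$\EE_{P_0}Z^2\le\{1+(\cosh x-1)/q\}^N.$$
If $N=d$, this is at most $\exp(n^2\Delta^2/(2d))$. If $N<d$, then $N\ge1/(2B^2\Delta)$, so $x\le\kappa$. Since $\cosh x-1\le x^2e^x/2$, the logarithm of the bound is then at most $N^2x^2e^\kappa/d=e^\kappa n^2\Delta^2/d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Let $G$ be the kernel of $U$. We have $\EE_PU=\sum_kw_ka_k^2$, and the function in \eqref{varU} is $g=\sum_kw_ka_k\varphi_k$. It satisfies $\|g\|\le\|u\|$ and $\|g\|_\infty\le\sqrt D\|u\|$. Hence
$$\EE_Pg^2\le\|g\|^2+\|u\|\,\|g\|\,\|g\|_\infty\lesssim\sqrt D\|u\|^2.$$
By Bessel's inequality,
$$\EE_{P\otimes P}G^2=\sum_{k,l}w_kw_l\langle(1+u)\varphi_k,\varphi_l\rangle^2\le\sum_kw_k\|(1+u)\varphi_k\|^2\le D(1+\|u\|^2).$$
So \eqref{varU} gives $\Var_PU\lesssim\delta\|u\|^2+\delta^2\lesssim\delta\|u\|^2$ and $\Var_{P_0}U\le4\delta^2$. The rejection threshold is thus at most $2z\delta\le\|u\|^2/8$, while $\EE_PU\ge\|u\|^2/4$. Chebyshev's inequality completes the proof.
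\end{proof}

\end{document}
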